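\documentclass[draftcls, onecolumn, 12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{algo}{Algorithm}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}

\begin{document}

\title{Blind Generalized Distributed Compressive Sensing with Bounded Overlaps: Approaching the Slepian--Wolf Limit in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In generalized distributed compressive sensing (GDCS), $J$ sensors separately measure length-$N$ signals whose sparse components are shared by arbitrary subsets of the sensors. Park, Hwang, Yang and Kim asked how a decoder that does not know these subsets can approach an oracle when there are many of them. We give such a decoder for noiseless measurements and designed random matrices. Suppose that the components occupy at most $K$ indices and form at most $T$ overlap patterns, each of bounded dimension. The decoder knows these bounds, but not the subsets, gains or supports, and it runs in time polynomial in both $N$ and $J$. For fixed $\varepsilon>0$, it recovers each ensemble with high probability if every sensor set exceeds its oracle bound by $\varepsilon K$ measurements, plus $\widetilde O((J+\sqrt T)\sqrt K)$ per sensor. For amplitudes in general position, we replace $\varepsilon K$ by a conditional entropy term and a factor $1+\varepsilon$. Over sufficiently large finite fields of polynomial size, this matches a converse for all codes, up to that factor and the per-sensor term. The main tool is a measurement design with random delays, under which successive decoding does not stall even though the sensors know nothing about their correlation.
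\end{abstract}

\section{Introduction}

Compressive sensing (CS) reconstructs a sparse signal from a small number of linear measurements \cite{CRT,Donoho}. Distributed compressive sensing (DCS), due to Baron \emph{et al.} \cite{Baron}, considers sensors that measure their signals separately and a sink that reconstructs them together. For one component common to all sensors and one innovation per sensor, Duarte \emph{et al.} \cite{Duarte} found the exact measurement region for known supports. It has one inequality for each sensor set, as in the Slepian--Wolf theorem \cite{SW}. They also showed that one more measurement per sensor suffices for a decoder that enumerates the supports.

Park, Hwang, Yang and Kim \cite{Park} introduced GDCS, in which any subset of the sensors may share \emph{partial common information}. They gave a sufficient measurement condition for known supports. They also pointed out that the sink rarely knows which subsets share information, and that there are about $2^J$ candidates. Their search heuristic matched an informed decoder in experiments with one shared component, but fell behind with several. They left open how to approach the informed decoder when there are many shared components.

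There are two difficulties. First, the sink must learn the correlation structure although it may be unable to decode any single signal. Second, the sensors do not know the structure either. The standard efficient methods for reaching a general point of a Slepian--Wolf region are time sharing, source splitting \cite{CLME} and monotone chain rules \cite{Arikan}. Each builds a decoding order, and the matching rates, into the encoders.

This paper overcomes both difficulties for noiseless measurements, using designed matrices in place of the i.i.d.\ Gaussian matrices of \cite{Park}. Our contributions are the following.

\begin{enumerate}[$\circ$]
\item For overlaps of bounded dimension, we give a blind decoder that is polynomial in $N$ and $J$. For arbitrary amplitudes, it comes within $\varepsilon K$ of every oracle inequality, plus a per-sensor term of order $(J+\sqrt T)\sqrt K$ up to logarithms (Theorem \ref{thm:all}). Our oracle knows the supports as well as the structure.

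\item For amplitudes in general position, we prove a finer bound (Theorem \ref{thm:gen}). Over large enough finite fields it is optimal up to a factor $1+\varepsilon$ and the same per-sensor term (Theorem \ref{thm:conv}). It remains effective when the numbers of sensors and of shared components grow as small powers of $K$ (Corollary \ref{cor:many}).

\item Both results follow from a reduction of joint decoding to the prediction of single entries (Theorem \ref{thm:pred}). Its encoders do not depend on the source. It also gives efficient Slepian--Wolf codes for many terminals whenever the sink can compute the marginals of a memoryless source (Corollary \ref{cor:sw}).
\end{enumerate}

The closest efficient scheme for real signals that we know is that of Haghighatshoar \cite{Hagh}, which builds on \cite{DJM,HA}. It attains the information dimension region of two linearly correlated memoryless sources, with negligible distortion. It assumes a known source law and time shares between corner points designed for that law. For finite alphabets, universal linear codes go back to Csisz\'ar \cite{Csiszar}, and efficient universal decoding over a fixed alphabet was studied in \cite{CME}. We know of no earlier decoder that approaches the GDCS region without knowing the structure and in time polynomial in $J$.

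Several ingredients have precedents. Staggered encoding with a moving decoding front appears in spatial coupling, whose universality for two correlated sources was observed in \cite{YPN}, and in sliding-window coding \cite{WSK}. Our inner code combines exhaustive decoding of short blocks \cite{Forney} with repeated hashing \cite{GLPS}. The new step is Lemma \ref{lem:stall}. It shows that, with independent random delays, some sensor can advance from \emph{every} unfinished state of the decoder.

Section II collects background, and Section III defines the model. Section IV states the measurement bounds. Section V describes the matrices and the decoder. Section VI gives applications, and Section VII concludes. The remaining proofs are in the Appendix.

\section{Compressive Sensing Background}

We work over a field $\F$. The usual case is $\F=\R$, and finite fields model measurements of limited word length. Running time counts field operations, equality tests and bit operations. We use three standard facts.

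\emph{Prony's method.} Let $\alpha_1,\dots,\alpha_N\in\F$ be distinct. A vector $\mathbf e\in\F^N$ with at most $f$ nonzero entries is determined by the $2f$ \emph{Vandermonde measurements} $\sum_n\alpha_n^i\mathbf e(n)$, $0\le i<2f$, and can be computed from them in polynomial time \cite{Massey}.

\emph{Exponential moments.} If $Y$ is a sum of independent variables with values in $[0,2]$, then $e^y\le1+y+y^2$ on $[0,1]$ gives
\begin{equation}\label{eq:mgf}
\E e^{\xi Y}\le\exp\big(\xi(1+2\xi)\E Y\big),\qquad 0<\xi\le\tfrac12 .
\end{equation}

\emph{Negative association} \cite{DR}. Throw balls with nonnegative weights independently into bins, and let $Y_1,\dots,Y_G$ be the loads. For every nonnegative nondecreasing function $\psi$,
\begin{equation}\label{eq:na}
\E\prod_i\psi(Y_i)\le\prod_i\E\psi(Y_i).
\end{equation}

\section{Joint Sparse Signal Model}

Let $\Lambda=\{1,\dots,J\}$ and $N\ge2$. Sensor $j$ observes
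\begin{equation}\label{eq:model}
\bx_j=\sum_{l=1}^{\lambda}\mathbf a_l(j)\,\mathbf z_l\in\F^N
\end{equation}
and sends $\mathbf y_j=\mathbf\Phi_j\bx_j\in\F^{M_j}$. The component $\mathbf z_l$ vanishes outside an index set $\Omega_l$, and its entries on $\Omega_l$ are its \emph{amplitudes}. The vector $\mathbf a_l\in\F^J$ holds its gains. In \cite{Park}, $\mathbf a_l$ is the indicator of a sensor set. This set is $\Lambda$ for full common information, a singleton for an innovation, and any other set for partial common information. We allow arbitrary gains.

Regard the ensemble as an $N\times J$ matrix $\bX$. Its $n$th row $\bx(n)$ lies in
\[
V_n=\operatorname{span}\{\mathbf a_l:n\in\Omega_l\},
\]
which we call the \emph{pattern} of the row. For $S\subseteq\Lambda$, write $\bx_S(n)$ and $V|_S$ for projections onto the coordinates in $S$. Write $M(\Gamma)=\sum_{j\in\Gamma}M_j$.

\begin{definition}[Ensemble parameters]
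Let $1\le T\le K\le N$ and $r\ge1$. We call $\bX$ a $(K,T,r)$-ensemble if at most $K$ rows have a nonzero pattern, there are at most $T$ distinct nonzero patterns, and each has dimension at most $r$.
\end{definition}

If at most $r$ supports meet at any index, there are at most $\lambda^r$ nonzero patterns. With $0/1$ gains and no restriction on overlaps, there are at most $2^{J^2}$ patterns, of dimension at most $J$.

\begin{definition}[Conditional dimension and entropy]
For $\Gamma\subseteq\Lambda$, let
\begin{align}
d(\Gamma)&=\sum_{n=1}^N\big(\dim V_n-\dim V_n|_{\Gamma^c}\big),\\
H(\Gamma)&=\sum_{n=1}^N\ln\frac{|\{n':V_{n'}|_{\Gamma^c}=V_n|_{\Gamma^c}\}|}{|\{n':V_{n'}=V_n\}|}.
\end{align}
\end{definition}

Thus $d(\Gamma)$ counts the degrees of freedom that are invisible outside $\Gamma$, and $H(\Gamma)$ measures the remaining uncertainty about the patterns. Each nonzero pattern $V_n$ adds at most $\ln N$ to $H(\Gamma)$, and the rows with zero pattern add at most $K$ in total. Hence
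\begin{equation}\label{eq:crude}
d(\Gamma)\le rK,\qquad H(\Gamma)\le K\ln(eN).
\end{equation}

\begin{definition}[General position]
A $(K,T,r)$-ensemble is in general position if, for every $n$, every $S\subseteq\Lambda$ and every subspace $U$ spanned by at most $r$ rows other than row $n$,
\[
\bx_S(n)\in U|_S\quad\Longrightarrow\quad V_n|_S\subseteq U|_S .
\]
\end{definition}

Disjoint supports with nonzero amplitudes always give general position. Independent real amplitudes with densities give it almost surely.

Logarithmically many random bits per amplitude are also enough. If $V_n|_S\not\subseteq U|_S$, a nonzero minor shows that the same holds on some subset of $S$ of size at most $r+1$. So only $(NJ)^{r+1}$ triples $(n,U,S)$ need to be checked. Given the other rows, each violation imposes a nontrivial linear equation on the amplitudes of row $n$. Therefore independent amplitudes, uniform on sets of size at least $(NJ)^{r+2}$, give general position with probability at least $1-1/(NJ)$.

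\section{Theoretical Bounds on the Required Number of Measurements}

\subsection{A network of four sensors}

Over $\R$, let the sets $\{1,2,4\}$, $\{1,3,4\}$ and $\{2,3,4\}$ each share a component, all with the same support of size $K$. Then $2\bx_4=\bx_1+\bx_2+\bx_3$, and $d(\Gamma)=(|\Gamma|-1)K$ for nonempty $\Gamma$. In particular $d(\{4\})=0$, whereas the overlap count in \cite[Theorem 3]{Park} is $3K$ for this set. This is why we use ranks instead of overlap counts.

The allocation $M_j=3K/4$ satisfies $M(\Gamma)\ge d(\Gamma)$ for all $\Gamma$. Yet every signal has $K$ degrees of freedom, so no signal can be decoded first. Our decoder has to work near such points without being told the relation among the signals.

\subsection{The general case}

We begin with the limits that apply even to an informed decoder. They are the standard dimension and counting arguments, applied to this model.

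\begin{theorem}[Converse]\label{thm:conv}
Fix the patterns $V_1,\dots,V_N$ of a $(K,T,r)$-ensemble.

(a) Suppose $M(\Gamma)<d(\Gamma)$ for some $\Gamma$. For any matrices $\mathbf\Phi_j$, every ensemble with these patterns has the same measurements as another one.

(b) Let $\F=\F_q$, $q\ge(NJ)^{r+2}$ and $N\ge4$. Permute the patterns uniformly at random, and draw each row independently and uniformly from its pattern. Suppose that arbitrary encoders send $M_j$ symbols of $\F_q$ each, and that some decoder recovers $\bX$ with probability at least $1/2$. Then, for all $\Gamma$,
\[
M(\Gamma)\ge d(\Gamma)+\frac{H(\Gamma)}{\ln q}-T-2 .
\]
\end{theorem}

For achievability, fix $0<\varepsilon\le1$ and an integer $q$ with $NJ\le q\le|\F|$. Over $\R$, the designer is free to choose $q$. Put
\begin{equation}\label{eq:Delta}
\Delta=C\,(J+\sqrt T)\sqrt K\,\ln^2q,
\end{equation}
where $C$ is a sufficiently large constant depending only on $r$ and $\varepsilon$.

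A \emph{blind scheme} consists of random matrices $\mathbf\Phi_1,\dots,\mathbf\Phi_J$ and a decoder. Both are specified by $\F,N,J,K,T,r,\varepsilon,q$ and the numbers $M_j$ alone. The random choices are made in advance and are known to the decoder. There is no feedback and no communication between sensors.

\begin{theorem}[Achievable, unknown structure, general position]\label{thm:gen}
There is a blind scheme with decoding time $q^{C}$ that has the following property. Let $\bX$ be any $(K,T,r)$-ensemble in general position such that
\begin{equation}\label{eq:gen}
M(\Gamma)\ge(1+\varepsilon)\Big(d(\Gamma)+\frac{H(\Gamma)}{\ln q}\Big)+|\Gamma|\Delta
\end{equation}
for all nonempty $\Gamma\subseteq\Lambda$. Then the decoder outputs $\bX$ with probability at least $1-1/N$ over the matrices.
\end{theorem}

\begin{theorem}[Achievable, unknown structure, arbitrary amplitudes]\label{thm:all}
Let $q\ge(NJ)^{12r^2/\varepsilon}$. There is a blind scheme with decoding time $q^{C}$ that has the following property. Let $\bX$ be any $(K,T,r)$-ensemble such that
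\begin{equation}\label{eq:all}
M(\Gamma)\ge d(\Gamma)+\varepsilon K+|\Gamma|\Delta
\end{equation}
for all nonempty $\Gamma\subseteq\Lambda$. Then the decoder outputs $\bX$ with probability at least $1-1/N$ over the matrices.
\end{theorem}

When $r$ and $\varepsilon$ are fixed and $q$ is at most a fixed power of $NJ$, both decoders are polynomial in $N$ and $J$. The random ensemble of Theorem \ref{thm:conv}(b) is in general position with high probability. For that ensemble, the dimension term and the entropy term in (\ref{eq:gen}) are therefore both necessary, for every $\Gamma$.

\section{Iterative Signal Detection with Random Delays}

\subsection{Predictors}

We first suppose that the sink can predict an entry from the entries of the same row that it already knows. The symbol $\star$ stands for a value that is to be solved for.

\begin{definition}[Predictor and cost]
A predictor takes $n$, $j$, a set $S\subseteq\Lambda\setminus\{j\}$ and $\bx_S(n)$. It returns a rational probability distribution $Q$ on a finite subset of $\F\cup\{\star\}$, with $Q(\star)\ge1/q$. The cost of the entry is
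\[
c_n(j\mid S)=\min\Big\{\log_q\frac1{Q(\bx_j(n))},\ 1+\log_q\frac1{Q(\star)}\Big\}\in[0,2].
\]
\end{definition}

For a given ensemble and predictor, define
\begin{align}
\Psi(\Gamma)&=\sum_n\ \max_{(j_1,\dots,j_{|\Gamma|})}\ \sum_{i=1}^{|\Gamma|}c_n\big(j_i\mid\Gamma^c\cup\{j_1,\dots,j_{i-1}\}\big),\label{eq:Psi}\\
A&=\max_j\sum_n\max_S c_n(j\mid S).
\end{align}
The maximum in (\ref{eq:Psi}) is over all orderings of $\Gamma$.

\subsection{The measurement matrices}

The design has an integer parameter $1\le L\le N$. Put $\delta=\varepsilon/11$ and $\theta=\delta^2/64$. Choose an integer $\mu\ge2$, depending only on $\varepsilon$, such that
\begin{equation}\label{eq:mu}
e^{-4\theta\mu}\le\frac\theta2,\qquad\frac{\kappa}{\mu-1}\le1+2\delta,\qquad\text{where }\beta=\lceil(1+\delta)\mu\rceil,\ \kappa=\beta+7 .
\end{equation}
Also put
\[
B=\lceil L/\delta\rceil,\quad g=\lceil20J\theta^{-1}\ln q\rceil,\quad I=\lceil\log_2(2N)\rceil,\quad f=\lceil2g\log_2q\rceil,
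\]
and define
\begin{equation}\label{eq:mj}
F=\kappa I(g+1)+2f+7,\qquad m_j=\frac{M_j/(B+L)-F}{1+2\delta}.
\end{equation}
Here $F=O(J\ln^2q)$, and our hypotheses will ensure $m_j\ge0$.

Each row $n$ receives a time $t_n$, uniform on $\{1,\dots,B\}$ and shared by all sensors. Each entry $(n,j)$ receives a delay $u_{nj}$, uniform on $\{1,\dots,L\}$. Sensor $j$ divides its entries into $B+L$ \emph{packets}, putting $(n,j)$ in packet $t_n+u_{nj}$.

A \emph{random measurement} of a set of entries is a linear combination whose coefficients are uniform on a fixed $q$-element subset of $\F$. Sensor $j$ measures each packet as follows.

\begin{enumerate}[$\circ$]
\item For each stage $h=1,\dots,I$, it hashes the entries uniformly into
\[
G_h=\lceil\min(m_j,2N)\,\mu^{-h}\rceil+g
\]
buckets and takes $\kappa$ random measurements of each bucket.
\item It takes $2f$ Vandermonde measurements of the packet.
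\item It takes $7$ random measurements of the packet, as a check.
\end{enumerate}

All random choices are independent. By (\ref{eq:mu}), a packet uses at most $(1+2\delta)m_j+F$ measurements, so the sensor uses at most $M_j$.

\subsection{The decoder}

The \emph{state} of the decoder is $\mathbf s=(s_1,\dots,s_J)$, where the first $s_j$ packets of sensor $j$ have been decoded. Sensor $j$ is \emph{finished} when $s_j=B+L$.

\begin{algo}\label{alg}\ \\
0: Set $\mathbf s=\mathbf 0$.\\
1: If all sensors are finished, output the ensemble. Otherwise apply steps 2--5 to packet $s_j+1$ of each unfinished sensor $j$ in turn. At the first success, increase that $s_j$ by one and restart step 1. If there is no success, report failure.\\
2: For each entry $(n,j)$ of the packet, obtain $Q_n$ from the predictor, using the entries of row $n$ in decoded packets. Mark all entries of the packet unresolved.\\
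3: For $h=1,\dots,I$, treat each bucket of stage $h$ that has unresolved entries as follows. Subtract its resolved entries from its measurements. List all words $\mathbf w$ over $\F\cup\{\star\}$, indexed by its unresolved entries, with
\begin{equation}\label{eq:word}
|\{n:w_n=\star\}|+\sum_n\log_q\frac1{Q_n(w_n)}\le\beta .
\end{equation}
For each word, solve the bucket equations for the starred entries. If a solution is found, adopt it and mark the entries resolved.\\
4: Guess each entry that is still unresolved by a most probable field value under $Q_n$. Correct up to $f$ wrong entries by Prony's method.\\
5: Declare success if step 4 returns a vector that satisfies the $7$ checks.
\end{algo}

Every word in (\ref{eq:word}), and every prefix of one, has probability at least $q^{-\beta}$. There are at most $q^\beta$ such prefixes of each length, so step 3 takes time polynomial in $q$.

\begin{theorem}[Achievable, given a predictor]\label{thm:pred}
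There is a constant $C_\varepsilon$ with the following property. Let $N\ge C_\varepsilon$. Fix any $\bX\in\F^{N\times J}$ and any predictor, independently of the above matrices, such that
\begin{equation}\label{eq:pred}
M(\Gamma)\ge(1+\varepsilon)\Psi(\Gamma)+C_\varepsilon|\Gamma|\,J\Big(\frac AL+L\ln^2q\Big)
\end{equation}
for all nonempty $\Gamma$. Then Algorithm \ref{alg} outputs $\bX$ with probability at least $1-1/(2N)$. It uses at most $q^{C_\varepsilon}$ operations and calls to the predictor.
\end{theorem}

The reason is the following lemma. For a state $\mathbf s$ and an unfinished sensor $j$, let $Y_j(\mathbf s)$ be the total cost of the entries in packet $s_j+1$, given the true values of the decoded packets.

\begin{lemma}[Chain rule at every state]\label{lem:stall}
Fix a state $\mathbf s$, and let $\Gamma$ be its set of unfinished sensors. Then
\[
\sum_{j\in\Gamma}\E Y_j(\mathbf s)\le\frac1B\Big(\Psi(\Gamma)+|\Gamma|\frac{JA}{L}\Big).
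\]
\end{lemma}

\begin{proof}
For $i\in\Gamma$, put $v_{ni}=s_i-u_{ni}$. Entry $(n,i)$ has been decoded exactly when $t_n\le v_{ni}$. Entry $(n,j)$ lies in the next packet of sensor $j$ exactly when $t_n=v_{nj}+1$. In that case the known entries of row $n$ are those in
\[
S_{nj}=\Gamma^c\cup\{i\in\Gamma:v_{ni}>v_{nj}\}.
\]
This set depends on the delays but not on $t_n$. Given the delays, the event $t_n=v_{nj}+1$ has probability at most $1/B$. Thus
\[
\E Y_j(\mathbf s)\le\frac1B\sum_n\E\,c_n(j\mid S_{nj}).
\]

For each row, order $\Gamma$ by decreasing $v_{ni}$, breaking ties by index. If $j$ is not in a tie, then $S_{nj}$ consists of $\Gamma^c$ and the predecessors of $j$. Costs are nonnegative, so the untied entries of all rows cost at most $\Psi(\Gamma)$. A given entry is in a tie with probability at most $J/L$. The tied entries therefore add at most $JA/L$ per sensor in expectation.
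\end{proof}

So the next packets of the unfinished sensors together cost about a $1/B$ share of $\Psi(\Gamma)$, however far apart the sensors are. By (\ref{eq:pred}), one of these packets fits its budget. The decoder finds it by trying at most $J$ packets.

\subsection{Learning the correlation structure}

To obtain a predictor, declare each row a \emph{pilot} with probability $\rho=\sqrt{T/K}$, independently of everything else. All sensors use the same pilots. Put
\[
D=\sqrt{TK}=\rho K=T/\rho .
\]
With probability at least $1-N^{-3}$, at most $2D+O(\ln N)$ pilots are nonzero. Each sensor takes twice this many Vandermonde measurements of its pilot entries. The sink then knows all pilot rows.

The candidate patterns are the spans of at most $r$ pilot rows. There are at most $(N+1)^r$ of them. A candidate $V$ with $\bx_S(n)\in V|_S$ casts a \emph{vote} for the entry $(n,j)$. The vote is $\star$ if $\dim V|_{S\cup\{j\}}>\dim V|_S$. Otherwise it is the unique value that extends $\bx_S(n)$ to a vector of $V|_{S\cup\{j\}}$. Theorems \ref{thm:gen} and \ref{thm:all} come from two ways of weighting these votes, given in the Appendix.

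\section{Applications}

For a fixed number of sensors, Theorem \ref{thm:all} covers the whole model of \cite{Park}, with arbitrary supports, overlaps and amplitudes. Take $r=J$ and $T=2^{J^2}$. Once $K\ge C_{J,\varepsilon}\ln^4N$, the conditions $M(\Gamma)\ge d(\Gamma)+2\varepsilon K$ suffice for blind recovery in polynomial time.

In a large network, the oracle may need only about $K/J$ measurements per sensor, which can be much less than $\varepsilon K$. Theorem \ref{thm:gen} preserves this gain.

\begin{corollary}[Many partial common components]\label{cor:many}
Fix $\alpha,\varepsilon\in(0,1]$ and let $J\ge2/\alpha$. Consider a real ensemble with $0/1$ gains and at most $T$ components, whose supports are disjoint and have total size $K$. Suppose that, apart from innovations, the sensor sets have size at least $\alpha J$ and differ pairwise in at least $\alpha J$ sensors. Let $M^*=\max_{\Gamma\ne\emptyset}d(\Gamma)/|\Gamma|$ be the oracle lower bound for equal $M_j$. If
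\[
K\ge C_{\alpha,\varepsilon}\,J^2(J^2+T)\ln^4(NJ),
\]
then $M_j\ge(1+\varepsilon)M^*$ suffices for blind recovery in polynomial time, with probability at least $1-1/N$.
\end{corollary}

\begin{proof}
Here $r=1$, general position holds, and $M^*\ge K/J$. Suppose $|\Gamma|<\alpha J-1$. Then the only patterns that cannot be told apart on $\Gamma^c$ are zero and the innovations in $\Gamma$, so $H(\Gamma)\le d(\Gamma)\ln(eN)$. For all other $\Gamma$ we have $K\le(2/\alpha)|\Gamma|M^*$. By (\ref{eq:crude}), in both cases
\[
H(\Gamma)\le(2/\alpha)|\Gamma|M^*\ln(eN).
\]
Apply Theorem \ref{thm:gen} with $\varepsilon/4$ and $q=\lceil(eNJ)^{8/(\alpha\varepsilon)}\rceil$. The right side of (\ref{eq:gen}) is at most $|\Gamma|\big((1+\varepsilon/4)^2M^*+\Delta\big)$. The assumption on $K$ gives $\Delta\le\varepsilon M^*/4$.
\end{proof}

The matrices of Section V-B also apply to sources that are not sparse.

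\begin{corollary}[Memoryless sources]\label{cor:sw}
Let $N\ge C_\varepsilon$ and $q\ge NJ$. Let the rows be i.i.d.\ with a law $P$ on $\F_q^J$, whose marginal probabilities are rational and can be computed by the sink in time polynomial in $q$. Let $h_P(\Gamma)$ be the conditional entropy, in nats, of the coordinates in $\Gamma$ given the others. Suppose that
\[
M(\Gamma)\ge(1+\varepsilon)\frac{Nh_P(\Gamma)}{\ln q}+C'_\varepsilon|\Gamma|J\sqrt N\ln^2q
\]
for all nonempty $\Gamma$. Then linear encoders that do not depend on $P$ allow recovery in time polynomial in $q$, with probability at least $1-1/N$.
\end{corollary}

\begin{proof}
Let $Q$ be the true conditional law with weight $1-1/q$, and $\star$ with weight $1/q$. By the chain rule, row $n$ adds to $\Psi(\Gamma)$ at most
\[
\min\big\{2|\Gamma|,\ -\log_qP(\bx_\Gamma(n)\mid\bx_{\Gamma^c}(n))+2|\Gamma|/q\big\}.
\]
By Hoeffding's inequality, with probability at least $1-N^{-2}$, all $\Gamma$ satisfy
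\[
\Psi(\Gamma)\le Nh_P(\Gamma)/\ln q+2|\Gamma|\big(1+\sqrt{N(J+\ln N)}\big).
\]
Apply Theorem \ref{thm:pred} with $A\le2N$ and $L=\lceil\sqrt N\rceil$.
\end{proof}

\section{Conclusions}

For GDCS with overlaps of bounded dimension, the oracle measurement region can be approached in polynomial time without knowledge of the correlation structure. Shared pilot rows reveal the frequent patterns. Random delays let the sink find a decoding order that the sensors never had to choose.

The result has limitations. The guarantee holds for each ensemble with high probability, and not for all ensembles at once. We prove no stability under measurement noise. The exponent of the running time grows with $r$ and $1/\varepsilon$, so the decoder is not practical as it stands. Finally, $\Delta$ is negligible only when $K$ is large compared with a polynomial in $J$ and $T$, and we do not know its optimal size.

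\appendix

\section*{Proof of Theorem \ref{thm:conv}}

(a) The ensembles with $\bx(n)\in V_n$ that vanish on $\Gamma^c$ form a space of dimension $d(\Gamma)$. The measurements impose only $M(\Gamma)$ linear conditions on it. Some nonzero element therefore has zero measurements, and it can be added to any ensemble.

(b) Reveal to the decoder all signals outside $\Gamma$ and all projections $V_n|_{\Gamma^c}$. Given the patterns, $\bx_{\Gamma^c}(n)$ is uniform on $V_n|_{\Gamma^c}$. Hence, given what was revealed, the pair consisting of the pattern sequence and $\bX$ is uniformly distributed. The number $\mathcal N$ of its possible values is $q^{d(\Gamma)}$ times a product of multinomial coefficients, one for each projection. The usual lower bound on type classes gives
\[
\mathcal N\ge q^{d(\Gamma)}e^{H(\Gamma)}(N+1)^{-(T+1)} .
\]

The probability that some row $\bx(n)$ lies in a pattern not containing $V_n$ is at most $KT/q\le1/4$. Otherwise each $V_n$ is the smallest pattern containing $\bx(n)$, so $\bX$ determines the pair. The decoder thus finds the pair with probability at least $1/4$. It can receive only $q^{M(\Gamma)}$ different messages from $\Gamma$, so $q^{M(\Gamma)}\ge\mathcal N/4$. Taking logarithms proves the claim. \hfill$\square$

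\section*{Proof of Theorem \ref{thm:pred}}

Since $N\ge C_\varepsilon$, we may assume $2^\kappa\le q$, $I+1\le N$ and $B+L+1\le N^2$.

We first study an \emph{ideal run}. In step 3, it resolves a bucket, correctly, exactly when the unresolved entries of that bucket cost at most $\beta$ in total. In step 5, it succeeds exactly when the candidate is the true packet. The ideal run does not depend on the coefficients of the random measurements.

\begin{lemma}[One packet]\label{lem:packet}
Fix a packet of sensor $j$ and distributions $Q_n$ under which it costs at most $m_j$. The ideal steps 3--5 succeed with probability at least $1-Iq^{-10J}$ over the hashing.
\end{lemma}

\begin{proof}
Suppose that the unresolved cost before stage $h$ is at most $\mu G_h$. Let $Z_1,\dots,Z_{G_h}$ be the unresolved costs of its buckets, so that $\E Z_i\le\mu$. Apply (\ref{eq:mgf}) with $\xi=\delta/8$, noting that $\theta=\xi\delta/8$. This gives
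\begin{align*}
\E\big[e^{\theta Z_i}\mathbf 1\{Z_i>\beta\}\big]&\le e^{-(\xi-\theta)\beta}\,\E e^{\xi Z_i}\\
&\le\exp\Big(-\xi\mu\big[(1-\tfrac\delta8)(1+\delta)-1-\tfrac\delta4\big]\Big)\le e^{-4\theta\mu}\le\frac\theta2 .
\end{align*}
The cost left after the stage is $Z=\sum_iZ_i\mathbf 1\{Z_i>\beta\}$. By (\ref{eq:na}), $\E e^{\theta Z}\le(1+\theta/2)^{G_h}$. Therefore
\[
\Pr(Z>G_h)\le e^{-\theta G_h/2}\le q^{-10J}.
\]

The initial cost is at most $\min(m_j,2N)\le\mu G_1$, and $G_h\le\mu G_{h+1}$. By induction, except with probability $Iq^{-10J}$, the final unresolved cost is at most $G_I\le g+1\le2g$.

If the guess for an entry in step 4 is wrong, its true value has probability at most $1/2$. That entry costs at least $\log_q2$. So at most $2g\log_2q\le f$ guesses are wrong, and Prony's method corrects them.
\end{proof}

\emph{The ideal run finishes.} For a fixed pair $(\mathbf s,j)$, the cost $Y_j(\mathbf s)$ is a sum over rows of independent variables in $[0,2]$. By (\ref{eq:mgf}) with $\xi=\delta/2$,
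\begin{equation}\label{eq:conc}
Y_j(\mathbf s)\le(1+\delta)\E Y_j(\mathbf s)+g,
\end{equation}
except with probability $e^{-\delta g/2}\le q^{-10J}$.

There are at most $J(B+L+1)^J\le q^{3J}$ pairs $(\mathbf s,j)$. The hashing is independent of the times and delays, so Lemma \ref{lem:packet} applies to each pair. Except with probability $(I+1)q^{-7J}\le q^{-6}$, two statements therefore hold for all pairs at once: (\ref{eq:conc}) is true, and the ideal attempt succeeds if $Y_j(\mathbf s)\le m_j$.

We have $(1+2\delta)(1+\delta)^2\le1+\varepsilon$. For large $C_\varepsilon$, condition (\ref{eq:pred}) thus implies
\[
M(\Gamma)\ge(1+2\delta)(1+\delta)^2\Big(\Psi(\Gamma)+|\Gamma|\frac{JA}L\Big)+|\Gamma|(B+L)(F+3g).
\]
Since $B+L\le(1+\delta)B$, definition (\ref{eq:mj}) gives
\[
\sum_{j\in\Gamma}m_j\ge\frac{1+\delta}B\Big(\Psi(\Gamma)+|\Gamma|\frac{JA}L\Big)+|\Gamma|g .
\]
In particular, every $m_j$ is positive.

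Now take any state with a nonempty set $\Gamma$ of unfinished sensors. Lemma \ref{lem:stall} and (\ref{eq:conc}) give $\sum_{j\in\Gamma}Y_j(\mathbf s)\le\sum_{j\in\Gamma}m_j$. Some $j\in\Gamma$ has $Y_j(\mathbf s)\le m_j$, and its attempt succeeds. Hence the ideal run finishes.

\emph{The actual run agrees with the ideal run.} Condition on the times, delays and hashing. This fixes the ideal run. Consider one of its bucket tests, and let $\mathbf v$ be the true vector of unresolved entries. Some listed word agrees with $\mathbf v$ outside its stars exactly when the bucket costs at most $\beta$. It remains to exclude false solutions.

Let $\mathbf w$ be a listed word with $\nu$ stars. The differences between its completions and $\mathbf v$ lie in a subspace of dimension at most $\nu+1$. If the $\kappa$ measurements are injective on this subspace, then $\mathbf w$ gives no false solution.

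Reveal the measurements one at a time. While their common kernel in the subspace is nonzero, the next one fails to reduce it with probability at most $1/q$. A nonzero final kernel requires at least $\kappa-\nu$ such failures, so it has probability at most $2^\kappa q^{\nu-\kappa}$. By (\ref{eq:word}), $q^\nu\le q^\beta\prod_nQ_n(w_n)$. Summing over the words, the test has a false solution with probability at most
\[
2^\kappa q^{\beta-\kappa}\le q^{-6}.
\]
Likewise, a wrong candidate of the ideal run passes the checks with probability at most $q^{-7}$.

The ideal run makes at most $q^2$ packet attempts, each with at most $IN\le q^2$ bucket tests. The two runs therefore differ with probability at most $2q^{-2}$. The total failure probability is at most $q^{-6}+2q^{-2}\le1/(2N)$. The same counts give the running time. \hfill$\square$

\section*{Proof of Theorem \ref{thm:gen}}

Implied constants depend only on $r$ and $\varepsilon$. If $N$ is below a constant, then $\Delta\ge N$ and each sensor can send its signal. So assume that $N$ is large. Use the pilot measurements of Section V-D. Spend the remaining measurements on the design of Section V-B, with $L=\lceil\sqrt K\rceil$.

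\emph{Pilot counts.} Let $N_V$ be the number of rows with pattern $V$, and $P_V$ the number of pilots among them. By Bernstein's inequality, with probability at least $1-1/(2N)$ the pilots are decoded and every pattern, including zero, satisfies
\[
|P_V-\rho N_V|=O\big(\sqrt{\rho N_V\ln N}+\ln N\big).
\]
Condition on such a pilot set. Call $V$, and its rows, \emph{frequent} if $\rho N_V\ge C_0\ln N$, and \emph{rare} otherwise. Put $y_V=P_V/(\rho N_V)$. For a large constant $C_0$, every frequent $V$ has
\begin{equation}\label{eq:freq}
P_V\ge r+1,\qquad|y_V-1|\le\tfrac12,\qquad N_V(y_V-1)^2=O(\rho^{-1}\ln N).
\end{equation}
There are $O(D\ln N)$ rare rows and $O(T\ln N)$ rare pilots.

\emph{Labels.} For each pilot, the decoder finds a smallest set of at most $r$ other pilots whose span contains it. That span is its \emph{label}. If there is no such set, the pilot has no label.

A frequent pilot with pattern $V$ receives the label $V$. Indeed, by general position, any $\dim V$ rows with pattern $V$ are linearly independent. So $\dim V$ other pilots span $V$. Again by general position, every admissible span containing the pilot contains $V$.

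Let $p_S(W)$ be the number of pilots whose label has projection $W$ on $S$.

\emph{The predictor.} If $n$ is a pilot, let $Q_0$ be the point mass at the known entry. Otherwise, among the projections of labels that contain $\bx_S(n)$, choose one of least dimension and call it $W$. Let $Q_0$ be the empirical distribution of the votes of the corresponding $p_S(W)$ labels. If there is no such $W$, let $Q_0$ be the point mass at $\star$. The predictor gives weight $1-1/q$ to $Q_0$ and weight $1/q$ to $\star$.

For a frequent row $n$, define
\[
\varphi_n(S)=\dim V_n|_S-\log_qp_S(V_n|_S).
\]
This function is nondecreasing in $S$. If $n$ is not a pilot, general position gives $W=V_n|_S$. Every label that agrees with $V_n$ on $S\cup\{j\}$ then votes $\star$ if the dimension of the projection of $V_n$ increases, and votes $\bx_j(n)$ otherwise. Hence
\begin{equation}\label{eq:incr}
c_n(j\mid S)\le\varphi_n(S\cup\{j\})-\varphi_n(S)+2/q .
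\end{equation}
The same bound holds for frequent pilots, whose entries cost at most $2/q$.

\emph{The conditional cost.} Fix $\Gamma$. For a frequent $V$, write $W=V|_{\Gamma^c}$ and $p(W)=p_{\Gamma^c}(W)$. Let $N'_W$ be the number of frequent rows whose pattern has projection $W$. Since $p_\Lambda(V)\ge P_V$,
\[
\sum_VN_V\ln\frac{p(W)}{p_\Lambda(V)}\le\sum_VN_V\ln\frac{N'_W}{N_V}+\sum_WN'_W\ln\frac{p(W)}{\rho N'_W}-\sum_VN_V\ln y_V,
\]
where the sums run over frequent patterns and their projections.

The first sum on the right is at most $H(\Gamma)$. For the second, use $\ln y\le y-1$ and note that $\sum_Wp(W)$ is at most the number of pilots. It is therefore at most
\[
\sum_W\big(p(W)/\rho-N'_W\big)\le\sum_VN_V(y_V-1)+O(D\ln N).
\]
Finally, $y-1-\ln y\le(y-1)^2$ when $|y-1|\le1/2$. By (\ref{eq:freq}), the whole right side is at most $H(\Gamma)+O(D\ln N)$. Thus, for all $\Gamma$ simultaneously,
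\begin{equation}\label{eq:total}
\sum_{n\text{ frequent}}\big(\varphi_n(\Lambda)-\varphi_n(\Gamma^c)\big)\le d(\Gamma)+\frac{H(\Gamma)}{\ln q}+O(D).
\end{equation}

The increments in (\ref{eq:incr}) telescope along every ordering of $\Gamma$, and each entry of a rare row costs at most $2$. Therefore
\[
\Psi(\Gamma)\le d(\Gamma)+\frac{H(\Gamma)}{\ln q}+|\Gamma|\,O(D\ln N).
\]
Each increment is also at most $\varphi_n(\Lambda)-\varphi_n(\emptyset)$. So (\ref{eq:crude}) and (\ref{eq:total}) with $\Gamma=\Lambda$ give $A=O(K\ln N)$.

With these bounds, (\ref{eq:gen}) implies (\ref{eq:pred}), even after the $O(D+\ln N)$ pilot measurements of each sensor are subtracted. The pilots are independent of the other random choices, and the predictor takes time $(NJ)^{O(r)}$. Theorem \ref{thm:pred} completes the proof. \hfill$\square$

\section*{Proof of Theorem \ref{thm:all}}

We use the same design, with accuracy $\varepsilon/(2r+1)$, and again assume that $N$ is large. Let $\mathcal U$ be the set of spans of at most $r$ pilot rows, including $\{0\}$.

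\emph{Most rows are covered.} Let $V'_n\subseteq V_n$ be the span of the pilots with pattern $V_n$. It belongs to $\mathcal U$. Call row $n$ \emph{covered} if $\bx(n)\in V'_n$.

Fix a nonzero pattern $V$ and a subspace $U$ spanned by at most $r$ rows. If at least $y$ rows with pattern $V$ lie outside $U$, the probability that none is a pilot is at most $e^{-\rho y}$. There are at most $T(N+1)^r$ pairs $(V,U)$. Take $y=C_0\rho^{-1}\ln N$ with $C_0$ large. Then, with probability at least $1-1/(2N)$, the pilots are decoded and at most $Ty=O(D\ln N)$ rows are uncovered. Condition on this event.

\emph{The predictor.} Call $U\in\mathcal U$ \emph{consistent} if $\bx_S(n)\in U|_S$. If no candidate is consistent, predict $\star$. Otherwise let $k(S)$ be the least value of $\dim U|_S$ among consistent candidates, and let $\mathcal D(S)$ be the set of those attaining it.

If $k(S)=0$, that is, if $\bx_S(n)=0$, let $Q_0$ be the point mass at $0$. If $k(S)>0$, let $Q_0$ be the distribution of the vote of a uniform member of $\mathcal D(S)$. The predictor gives weight $1-2/(NJ)$ to $Q_0$, weight $1/(NJ)$ to $\star$, and weight $1/(NJ)$ to the vote of a uniform consistent candidate.

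\emph{The cost of a covered row.} Start from $S=\Gamma^c$ and add the sensors of $\Gamma$ in any order. The number $k(S)$ never decreases and is at most $r$.

Suppose that adding $j$ leaves $k(S)$ unchanged. If $k(S)=0$, the entry is zero and costs at most $4/(NJ)$. If $k(S)>0$, every member of $\mathcal D(S\cup\{j\})$ lies in $\mathcal D(S)$ and votes for the true value. The cost is then at most
\[
\log_q\frac{|\mathcal D(S)|}{|\mathcal D(S\cup\{j\})|}+\frac4{NJ}.
\]
For each positive value of $k(S)$, these logarithms sum to at most $\log_q|\mathcal U|$.

At each of the at most $r$ remaining steps, use the vote of $V'_n$. The cost is at most
\[
\dim V'_n|_{S\cup\{j\}}-\dim V'_n|_S+\log_q(NJ|\mathcal U|).
\]
The dimension increments sum to at most the dimension of the subspace of $V'_n$ that vanishes on $\Gamma^c$. Since $V'_n\subseteq V_n$, this is at most $\dim V_n-\dim V_n|_{\Gamma^c}$.

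For a nonzero row, the logarithmic terms total at most
\[
2r\log_q\big(NJ(N+1)^r\big)\le6r^2\log_q(NJ)\le\varepsilon/2 .
\]
A zero row has no such terms. Adding the uncovered rows, we obtain
\[
\Psi(\Gamma)\le d(\Gamma)+\varepsilon K/2+|\Gamma|\,O(D\ln N),\qquad A\le2K+4 .
\]
By (\ref{eq:crude}),
\[
\Big(1+\frac{\varepsilon}{2r+1}\Big)\Big(d(\Gamma)+\frac{\varepsilon K}2\Big)\le d(\Gamma)+\varepsilon K .
\]
Hence (\ref{eq:all}) implies (\ref{eq:pred}) after the pilot measurements are subtracted, and Theorem \ref{thm:pred} completes the proof. \hfill$\square$

\end{document}
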